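\documentclass[12pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{observation}{Observation}
\newcommand{\xhdr}[1]{\vspace{1.5mm}\noindent{{\bf #1}}}
\let\emptyset\varnothing

\begin{document}

\title{Small Neighborhoods and Planted Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a network is recorded by monitoring a set of core nodes, the core is a vertex cover of the resulting graph. Benson and Kleinberg showed that if this cover is minimal and has at most $k$ nodes, then the unlabeled graph suffices to find $O(k^2)$ nodes that contain it. We give a three-sentence proof, based on the fact that a minimal cover is a union of neighborhoods. Applying the same fact after setting aside a matching gives, in a few more lines, the best possible size $\lfloor (k+2)^2/4 \rfloor$, and a set of this size can be found in linear time. We also give a short proof of the refined bound in terms of the minimum cover size. None of the proofs relies on an outside result.
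\end{abstract}

\maketitle

\section{Hidden cores, kernels, and small neighborhoods}

A graph assembled from the mailboxes of a few people shows everyone those people wrote to, and no messages among their outside correspondents. Every edge therefore touches the monitored \emph{core}. If the list of monitored people is later lost, an analyst would like to rebuild it from the graph, or at least to produce a short list of candidates that misses nobody.

\xhdr{The containment theorem.}
Benson and Kleinberg~\cite{BK} formulated this task as the \emph{planted vertex cover} problem. Their main theorem says that a list of $O(k^2)$ candidates is enough in every graph, provided that the core is a minimal vertex cover with at most $k$ nodes. Their list is $U(k)$, the union of all such covers. To control its size, they quote two bounds~\cite[Lemma 1]{BK}, due respectively to Damaschke~\cite{Dam} and to Damaschke and Molokov~\cite{DM}:
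\[
\text{(a)}\quad |U(k)| \le (k+1)^2/4 + k,
\qquad\qquad
\text{(b)}\quad |U(k)| \le (k-k^*+2)k^*.
\]
Here $k^* \le k$ is the minimum size of a vertex cover. The algorithms they cite for computing $U(k)$ take time exponential in $k$.

The simplest earlier proof of the $O(k^2)$ bound that we know is also given in~\cite{BK}, and it uses the kernelization of Buss~\cite{BG}. One shows that nodes of degree above $k$ are forced into the cover, deletes them, counts the edges of the reduced graph, passes to the endpoints of these edges, and rules out the nodes that have become isolated. That argument yields neither (a) nor (b). A later proof by Amburg, Kleinberg, and Benson~\cite{AKB} also handles hypergraphs, through repeated use of the sunflower lemma.

\xhdr{A shorter route.}
We work from a single identity: the core is the union of the neighborhoods of the nodes outside it. The theorem then follows from one count, with no forced nodes, reduced graph, or count of edges (Section~\ref{sec:main}). The degree threshold is still that of Buss, and we arrive at the same set as the kernelization does; what becomes simpler is the proof.

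The larger gain is that the identity survives the removal of any set of nodes from both sides. Removing the nodes of a matching gives the exact worst-case size, and hence (a), by an argument about as long as the earlier proof of $O(k^2)$ alone (Section~\ref{sec:sharp}). The value $\lfloor (k+2)^2/4 \rfloor$ is already implied by (b), but we do not know of an earlier linear-time construction attaining it. The tools are familiar. The exchange we use is an augmenting path of length three~\cite{Berge}, matchings have been combined with degree caps in streaming kernels~\cite{CCHM}, and the unmatched neighbors of a maximum matching have been used to find large minimal covers~\cite{BDP}.

Finally, Section~\ref{sec:refined} proves (b), so that both quoted bounds have short proofs. As we recall it, the argument of~\cite{DM} also starts from a minimum cover and accounts for the other covers one at a time, and we claim no novelty for that plan. We carry it out with the count behind Hajnal's lemma on unions and intersections of maximum cliques~\cite{Hajnal}; see also~\cite{LM}.

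\section{Direct arguments for containing the core}

Let $G=(V,E)$ be a finite simple graph, let $N(u)$ be the set of neighbors of a node $u$, and let $k \ge 1$ be an integer. A \emph{vertex cover} is a set of nodes meeting every edge, and it is \emph{minimal} if no proper subset is a vertex cover. We are given $G$ and $k$, while the planted cover $C$ is hidden. Our output must therefore be defined without reference to $C$.

\subsection{Collecting the small neighborhoods}\label{sec:main}

We start from a form of the standard fact that a maximal independent set is dominating.

\begin{observation}\label{obs:union}
Every minimal vertex cover $C$ satisfies $C = \bigcup_{u \notin C} N(u)$.
\end{observation}

Indeed, the neighbors of a node outside $C$ lie in $C$ because $C$ is a cover, and a node of $C$ with no neighbor outside $C$ could be dropped from the cover. This is all we need for the main theorem of~\cite{BK}.

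\begin{theorem}[{\cite[Theorem 1]{BK}}]\label{thm:main}
Suppose that the planted vertex cover $C$ is minimal and $|C| \le k$. From $G$ and $k$ we can find a set $D \supseteq C$ with $|D| \le k^2+k$.
\end{theorem}

\begin{proof}
Let $D$ be the union of all neighborhoods $N(u)$ that have at most $k$ nodes. By Observation~\ref{obs:union}, the nodes $u \notin C$ all qualify, and together they contribute exactly $C$. The at most $k$ nodes $u \in C$ contribute at most $k$ further nodes each.
\end{proof}

\subsection{Matchings and the exact bound}\label{sec:sharp}

The theorem is now proved as stated in~\cite{BK}. Its derivation there from (a) has a better constant, which raises the following question.

\begin{question}
Can an equally direct argument give the smallest possible bound on $|D|$?
\end{question}

It can. A cover must spend one node on each edge of a matching, so setting the matched nodes aside lets us lower the threshold.

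\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, we can find a set $D \supseteq C$ with $|D| \le \lfloor (k+2)^2/4 \rfloor$.
\end{theorem}

\begin{proof}
Take a maximum matching, with $m$ edges and node set $W$, and write $N'(u) = N(u) - W$. Let $D$ be the union of $W$ and all the sets $N'(u)$ that have at most $k-m$ nodes.

Since $C$ meets each matching edge, $|C-W| \le k-m$. By Observation~\ref{obs:union}, $C-W$ is a union of sets $N'(u)$. All of these qualify, so $C \subseteq D$.

To bound $|D|$, note that
\begin{itemize}
\item[(i)] $N'(u) = \emptyset$ for $u \notin W$, or else we could add an edge to the matching; and
\item[(ii)] for each matching edge $(u,v)$, one of $N'(u)$ and $N'(v)$ contains the other, or else we could replace $(u,v)$ by two edges $(u,x)$ and $(v,y)$, with $x \in N'(u)-N'(v)$ and $y \in N'(v)-N'(u)$.
\end{itemize}
Thus $D$ consists of the two endpoints of each matching edge and at most $k-m$ further nodes per matching edge. Hence $|D| \le m(k+2-m) \le (k+2)^2/4$.
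\end{proof}

The set $D$ does not depend on $C$, so it contains $U(k)$. This proves (a): for $k \ge 2$ the right side of (a) exceeds $(k+2)^2/4$ by $(2k-3)/4$, and for $k=1$ it equals $\lfloor 9/4 \rfloor$.

Disjoint stars, the usual extremal example~\cite{BK,DM}, show that Theorem~\ref{thm:sharp} is exact. For $1 \le m \le k$, take $m$ stars with $k-m+1$ leaves each. The centers form a minimal cover, and trading any one center for its leaves gives a minimal cover of size $k$. A correct output must therefore include all $m(k+2-m)$ nodes. At $m = \lfloor k/2 \rfloor + 1$, this number is $\lfloor (k+2)^2/4 \rfloor$.

\subsection{Cores of nearly minimum size}\label{sec:refined}

When $k$ is close to $k^*$, bound (b) is much smaller than $k^2/4$. It is not needed for either theorem above, but it too follows quickly from Observation~\ref{obs:union}.

\begin{theorem}[\cite{DM}]\label{thm:refined}
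If $k \ge k^*$, then $|U(k)| \le (k-k^*+2)k^*$.
\end{theorem}

\begin{proof}
We build a list of covers, writing $P$ for their intersection and $Q$ for their union. Start with one minimum cover, so that $|P| = |Q| = k^*$. While some minimal cover $C$ of size at most $k$ has a node $v \notin Q$, append $C$ to the list.

By Observation~\ref{obs:union}, $v$ has a neighbor $u \notin C$. All the earlier covers omit $v$, so they contain $u$. Appending $C$ therefore removes $u$ from $P$, and there are at most $k^*$ steps.

Just before $C$ is appended, $P \cup (Q \cap C)$ is a vertex cover. To see this, take an edge with no endpoint in $P$. Each endpoint is omitted by some listed cover, which must contain the other endpoint. So both endpoints lie in $Q$, and one of them lies in $C$. Since $P \subseteq Q$, inclusion--exclusion now gives
\[
|P \cap C| + |Q \cup C| = |P| + |Q| + |C| - |P \cup (Q \cap C)| \le |P| + |Q| + k - k^*.
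\]
Each step thus raises $|P|+|Q|$ by at most $k-k^*$. At the end, $Q = U(k)$ and $|Q| \le 2k^* + k^*(k-k^*)$.
\end{proof}

The stars above have $k^* = m$, so they attain this bound as well.

\xhdr{Random cores.}
Benson and Kleinberg also consider a core $C$ of size $k$ in which core--core and core--noncore pairs are joined independently with constant probabilities $p, q > 0$, and no other edges occur. They show that with high probability $C$ can be enclosed in $O(k \log k)$ nodes when $|V| = ck$ for a constant $c$~\cite[Theorem 2]{BK}. In that regime $D = V$ already suffices, but their argument works for larger graphs too, and Theorem~\ref{thm:refined} makes it self-contained.

Put $s = \lceil 3 \ln k / p \rceil + 1$. The probability that $C$ has an independent subset of size $s$ is at most $k^s e^{-ps(s-1)/2} \le k^{-s/2}$. If it has none, then $k^* > k-s$, and so $|U(k)| \le (s+1)k$. Except with probability at most $k(1-q)^{|V|-k}$, every core node has a neighbor outside $C$, in which case $C$ is minimal and lies in $U(k)$.

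\section{Running time of the constructions}

The set in Theorem~\ref{thm:main} is found by computing degrees and scanning the adjacency lists once. For Theorem~\ref{thm:sharp}, we can avoid computing a maximum matching, because the proof works for any matching with properties (i) and (ii).

\begin{proposition}
A set $D$ as in Theorem~\ref{thm:sharp} can be found in time $O(|V|+|E|)$.
\end{proposition}

\begin{proof}
Greedily build a maximal matching, which satisfies (i). Visit each of its original edges $(u,v)$ once. If neither of the current sets $N'(u)$ and $N'(v)$ contains the other, make the replacement described in (ii).

The set $W$ only grows, so (i) persists, and an edge that satisfies (ii) continues to do so. The new edges $(u,x)$ and $(v,y)$ satisfy (ii) automatically: $x$ and $y$ were unmatched, so $N'(x) = N'(y) = \emptyset$ by (i). The final matching therefore has both properties.

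With an array of marks, the visit to $(u,v)$ takes time $O(|N(u)|+|N(v)|)$. The visited edges are disjoint, so the total is linear. One more pass over the adjacency lists produces $D$.
\end{proof}

\section{Discussion}

A small minimal cover is a union of small neighborhoods, and this fact accounts for the containment theorem. On its own it gives $k^2+k$ candidates. Together with a matching, it gives the optimal worst-case number in linear time.

Two directions remain. First, our guarantees concern the worst case, and on a particular graph $D$ may be larger than $U(k)$. We have run no experiments, and it would be useful to compare the matching construction with the heuristic of~\cite{BK} on measured networks. Second, Damaschke and Molokov~\cite{DM} left open the exact worst-case size of $U(k)$ in hypergraphs of rank three or more. The exchange in (ii) is specific to graphs, and we do not know whether it has a counterpart there.

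\end{document}
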